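# Exact Bayesian Structure Discovery without the Fast Möbius Transform

Claude

*Autonomous unpublished manuscript*

## Abstract

The posterior probability of a structural feature of a Bayesian network is a sum over super-exponentially many graphs. Koivisto and Sood (2004) proved that, for modular models and features, it can be computed in time $O(n2^n+n^{k+1}C(m))$. Here $n$ is the number of variables, $k$ is a constant bound on the in-degree, and $C(m)$ is the cost of one local marginal likelihood on $m$ records. The technical core of their proof is the design and analysis of a fast truncated Möbius transform. We give a short, self-contained proof that needs no fast transform. If the variables are split into $k+1$ blocks, then every parent set misses a block. Each required sum over parent sets is therefore the sum of $k+1$ table entries, and the tables are small enough to be filled by brute force. The same argument finds a most probable structure.

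**Keywords:** Bayesian networks, dynamic programming, pigeonhole principle, structure learning

## 1. Introduction

A Bayesian approach to structure learning asks how probable a feature, such as an edge, is in light of the data. The answer is an average over all directed acyclic graphs. Buntine (1991) and Friedman and Koller (2003) showed that this average factorizes once an order of the variables is fixed. Koivisto and Sood (2004) then summed over all orders by dynamic programming. Their main result, Theorem 8 of that paper, is the time bound $O(n2^n+n^{k+1}C(m))$ for constant in-degree $k$.

The recurrence over orders is the easy part of that result. It has $n2^{n-1}$ terms, but each term contains a sum over up to $\Theta(n^k)$ parent sets. The difficulty is to obtain these sums in constant time apiece. Koivisto and Sood do so by pruning the $n$ passes of the fast Möbius transform (Kennes and Smets, 1991). They verify the pruned algorithm through an inductive invariant with a case analysis, and bound its cost through sums of binomial coefficients. Koivisto (2006) sharpens the analysis to $O(k2^n)$ per variable using a Chernoff bound. Later algorithms for posterior probabilities build on the same transform (Tian and He, 2009; Chen et al., 2014).

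Simpler treatments are known for maximization (Ott and Miyano, 2003; Silander and Myllymäki, 2006). Their recurrence for the best parent sets takes $O(n^22^n)$ time. It also reaches the same parent set along many paths, so it does not carry over to sums.

The sums over parent sets can also be viewed as the values of a degree-$k$ polynomial on $\{0,1\}^n$. Fast methods for listing such values have been developed over finite fields (Bouillaguet et al., 2010; Bouillaguet, 2022; Furue and Takagi, 2023). The shortest argument of this kind that we know splits off one variable and recurses on two polynomials, of degrees $k$ and $k-1$; see Fischer et al. (2025) for this scheme in a related setting. It still constructs a fast transform, with an induction for correctness and a two-parameter recurrence for the cost.

In this paper we show that no fast transform is needed. Three observations replace it. First, a set of at most $k$ parents cannot meet all of $k+1$ disjoint blocks. Second, a sum over the parent sets that miss a given block does not depend on the variables in that block. Third, a table that ignores a constant fraction of the variables is exponentially smaller than $2^n$, so we can afford to compute each entry from its definition. This step involves no recursion, induction, or amortized analysis.

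The pigeonhole argument in the first two observations is the one by which Håstad and Goldmann (1991) distribute gates of fan-in $k$ among $k+1$ players in a communication protocol. For $k=1$ our tables are the familiar tables of half sums (Horowitz and Sahni, 1974). Our contribution is to use this device in place of the transform; we are not aware of an earlier use of it in structure discovery.

Section 2 fixes the model. Section 3 derives the known recurrence over orders. Section 4 contains the new step and completes the proof. Section 5 treats maximization, and Section 6 discusses what the simplification gains and costs.

## 2. Preliminaries

We use the setting of Koivisto and Sood (2004). Let $V=\{1,\ldots,n\}$ index the variables. A *structure* is a directed acyclic graph on $V$, written $G=(G_1,\ldots,G_n)$, where $G_i$ is the parent set of $i$. For a total order $\prec$, let $U_i$ be the set of elements that precede $i$. We call $G$ *consistent* with $\prec$ if $G_i\subseteq U_i$ for every $i$. A directed graph is acyclic exactly when it is consistent with some order.

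The in-degree bound $k$ is a constant, on which the $O$-notation may depend. Only structures with every $G_i$ in
$$\mathcal P_i=\{T\subseteq V-\{i\} : |T|\le k\}$$
are allowed, and all others have prior probability zero. Each family $\mathcal P_i$ has $O(n^k)$ members and can be listed in that time.

The data $x$ consists of $m$ complete records, and $x_i$ denotes the $m$ values of variable $i$. Given a structure $G$ and parameters $\theta$, the likelihood is $\prod_i p(x_i\mid x_{G_i},\theta)$. The parameters and the data depend on the order only through $G$. We assume $p(x)>0$, so that the posterior is defined.

**Definition 1** *The model $p$ is* modular *if it satisfies two conditions.*

(M1) *There are nonnegative functions $q_i,q_i'$ and a constant $c>0$ such that*
$$p(\prec,G)=c\prod_{i\in V}q_i(U_i)\,q_i'(G_i)$$
*for every allowed $G$ consistent with $\prec$. All other pairs have probability zero.*

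(M2) *Given $G$, the parameters split into independent parts $\theta_{i,G_i}$ with priors $p(\theta_{i,G_i}\mid G_i)$, and the $i$th factor of the likelihood depends on $\theta$ only through $\theta_{i,G_i}$.*

*A feature $f$ is* modular *if $f(G)=\prod_i f_i(G_i)$ for some $\{0,1\}$-valued functions $f_i$.*

Under (M2), the integral over $\theta$ is a product of $n$ separate integrals. Thus
$$p(x\mid G)=\prod_{i\in V}p(x_i\mid x_{G_i}), \tag{1}$$
where the *local conditional marginals* are
$$p(x_i\mid x_{G_i})=\int p(\theta_{i,G_i}\mid G_i)\,p(x_i\mid x_{G_i},\theta_{i,G_i})\,d\theta_{i,G_i}.$$
We write $f$ also for the event $f(G)=1$. The goal is to compute $p(f\mid x)=p(f,x)/p(x)$.

As in the original theorem, time is measured at unit cost. An arithmetic operation, an array access, and an evaluation of $q_i$, $q_i'$, or $f_i$ each take constant time. A subset of $V$ is stored as an $n$-bit word, on which the usual word operations take constant time.

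## 3. Summing over Orders

This section contains nothing new and is included to make the proof complete. The factorization is due to Buntine (1991) and Friedman and Koller (2003). The recurrence is that of Koivisto and Sood (2004), in the style of Bellman (1962) and Held and Karp (1962).

For $T\in\mathcal P_i$ and $S\subseteq V$, let
$$\beta_i(T)=q_i'(T)\,p(x_i\mid x_T)\,f_i(T),\qquad \alpha_i(S)=\sum_{T\in\mathcal P_i:\;T\subseteq S}\beta_i(T). \tag{2}$$
Further, let
$$g(S)=\sum_{\prec}\;\prod_{i\in S}q_i(U_i)\,\alpha_i(U_i), \tag{3}$$
where $\prec$ ranges over the total orders on $S$. In particular, $g(\emptyset)=1$.

**Proposition 2** *For modular $p$ and $f$ we have $p(f,x)=c\,g(V)$. Moreover, for every nonempty $S\subseteq V$,*
$$g(S)=\sum_{i\in S}g(S-\{i\})\;q_i(S-\{i\})\;\alpha_i(S-\{i\}). \tag{4}$$

**Proof** Fix an order on $V$. The allowed structures consistent with it are obtained by choosing, independently for each $i$, a set $G_i\in\mathcal P_i$ with $G_i\subseteq U_i$. Summing over these structures and using (M1), (1), and the distributive law gives
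$$\sum_G p(\prec,G)\,p(x\mid G)\,f(G)=c\sum_G\prod_{i\in V}q_i(U_i)\,\beta_i(G_i)=c\prod_{i\in V}q_i(U_i)\,\alpha_i(U_i).$$
Summing over the orders yields $p(f,x)=c\,g(V)$.

For (4), group the orders in (3) by their last element $i$. Such an order is an arbitrary order on $S-\{i\}$ followed by $i$. Appending $i$ gives $U_i=S-\{i\}$ and changes no other predecessor set. ■

## 4. Summing over Parent Sets by Table Lookup

It remains to supply the values of $\alpha_i$ in (4) in constant time each. The case $k=1$ shows the idea. There $\alpha_i(S)$ is a constant plus one weight for each element of $S-\{i\}$. If we cut $V$ into two halves, then $\alpha_i(S)$ is the sum of a contribution from each half, and two tables of size about $2^{n/2}$ suffice. For general $k$ we cut $V$ into $k+1$ blocks and let each table omit one block.

**Proposition 3** *Let $i\in V$, and suppose that the values of $\beta_i$ are given. After $O(2^n)$ preprocessing time, any value $\alpha_i(S)$ can be obtained in constant time.*

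**Proof** Split $V$ into $k+1$ disjoint intervals $B_0,\ldots,B_k$, each with at least $\lfloor n/(k+1)\rfloor$ elements (empty intervals are permitted when $n\le k$). A set $T\in\mathcal P_i$ has at most $k$ elements, so it is disjoint from some $B_r$. Put $T$ in the class $\mathcal P_{i,r}$ for the least such $r$. For each $r$, tabulate
$$a_{i,r}(R)=\sum_{T\in\mathcal P_{i,r}:\;T\subseteq R}\beta_i(T)\qquad\text{for all }R\subseteq V-B_r. \tag{5}$$
The classes partition $\mathcal P_i$, and a member of $\mathcal P_{i,r}$ is contained in $S$ if and only if it is contained in $S-B_r$. Hence
$$\alpha_i(S)=\sum_{r=0}^{k}a_{i,r}(S-B_r). \tag{6}$$
This takes $k+1$ lookups. The index into the $r$th table is the word for $S$ with the consecutive bits of $B_r$ cut out.

Put $\lambda=2^{k/(k+1)}$. Each of the $k+1$ tables has at most $2^{\,n-\lfloor n/(k+1)\rfloor}\le 2\lambda^n$ entries. We compute every entry directly from (5), by scanning the $O(n^k)$ sets in its class. The total time is $O(n^k\lambda^n)$, which is $O(2^n)$ because $\lambda<2$. ■

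Figure 1 shows the whole computation.

```
FEATURE-WEIGHT(q, β)
  for each i ∈ V, r ∈ {0,…,k}, and R ⊆ V − B_r do
      a[i,r,R] ← sum of β_i(T) over all T ∈ P_{i,r} with T ⊆ R
  g[∅] ← 1
  for each nonempty S ⊆ V, in increasing order as binary numbers, do
      g[S] ← Σ_{i∈S} g[S−{i}] · q_i(S−{i}) · Σ_r a[i, r, (S−{i})−B_r]
  return g[V]
```

Figure 1: Computing $p(f,x)/c$. The first loop evaluates (5). The second evaluates (4) with (6) substituted.

We can now prove the main theorem.

**Theorem 4** (Koivisto and Sood, 2004, Theorem 8) *Consider a modular model $p$ with a constant in-degree bound $k$, a modular feature $f$, and complete data $x$ with $m$ records. If each local conditional marginal costs $O(C(m))$ time, then $p(f\mid x)$ is computable in time $O(n2^n+n^{k+1}C(m))$.*

**Proof** Compute the $O(n^{k+1})$ values $\beta_i(T)$ in time $O(n^{k+1}C(m))$. Apply Proposition 3 to each $i$, in total time $O(n2^n)$. Then evaluate (4) for the sets $S$ in increasing order as binary numbers, so that $S-\{i\}$ is treated before $S$. There are $n2^{n-1}$ terms, and each takes constant time. By Proposition 2, the result $g(V)$ equals $p(f,x)/c$. A second run with all $f_i\equiv1$ gives $p(x)/c$, and the ratio of the two results is $p(f\mid x)$. ■

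## 5. Finding a Most Probable Structure

The computation of $g(V)$ uses only sums and products of nonnegative numbers, so it works equally well with maxima in place of sums. Koivisto and Sood state the maximization result for priors placed directly on structures.

**Definition 5** *The model $p$ is* graph-modular *if (M2) holds and $p(G)=c'\prod_i q_i''(G_i)$ for every allowed structure $G$, where $c'>0$ and the functions $q_i''$ are nonnegative.*

As before, each value of $q_i''$ is available in constant time.

**Theorem 6** (Koivisto and Sood, 2004, Theorem 11) *Consider a graph-modular model with a constant in-degree bound $k$ and complete data $x$ with $m$ records. If each local conditional marginal costs $O(C(m))$ time, then a structure of maximum posterior probability is computable in time $O(n2^n+n^{k+1}C(m))$.*

**Proof** Put $\beta_i(T)=q_i''(T)\,p(x_i\mid x_T)$ and $q_i\equiv1$. By (1), $p(G\mid x)$ is proportional to $\prod_i\beta_i(G_i)$ on the allowed structures. Replace every sum in (2)–(6) by a maximum, with the empty maximum equal to $0$. Multiplication of nonnegative numbers distributes over maxima, so the proofs of (4) and (6) and the time analysis remain valid. Now $g(V)$ is the maximum of $\prod_i\beta_i(G_i)$ over all orders and all allowed structures consistent with them. Every structure is consistent with some order, so this is the maximum over all allowed structures.

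To recover a maximizer, start with $S=V$ and choose an $i$ that attains the maximum in (4). Scan $\mathcal P_i$ for a set $G_i\subseteq S-\{i\}$ with $\beta_i(G_i)=\alpha_i(S-\{i\})$. Remove $i$ from $S$, and repeat until $S$ is empty. The resulting graph is consistent with the reverse of the removal order, hence acyclic, and it satisfies $\prod_i\beta_i(G_i)=g(V)$. The recovery takes $O(n^2+n^{k+1})$ time. ■

## 6. Concluding Remarks

We have proved the main theorem of Koivisto and Sood, and its counterpart for maximization, with the original hypotheses and time bounds. The truncated transform, its invariant, and its cost analysis are replaced by identity (6) and the fact that $n^k\lambda^n=O(2^n)$ for $\lambda<2$. The only dynamic programming left is the classical recurrence over orders.

The simplification also saves memory. The original algorithm stores about $n2^n$ values of the functions $\alpha_i$. Here these values are never stored, and the tables (5) have only $O(n\lambda^n)$ entries in total. Apart from the input and the workspace for one local marginal, the algorithm therefore uses $O(2^n)$ words. For methods that save more space at the expense of time, see Parviainen and Koivisto (2009).

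The proof uses the theorem's hypothesis that $k$ is constant. The constant hidden in $n^k\lambda^n=O(2^n)$ grows quickly with $k$, as does the constant $\sum_j j^k2^{-j}$ in the original analysis. Our argument does not give the later bound of Koivisto (2006), which is uniform in $k$. Nor do we claim that filling the tables by brute force is faster at practical values of $n$.
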